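# Lifetime versus Bottlenecks in Sensor Networks: Worst-Case Gaps of Order log log n on the Line and log n in the Plane

Claude

*Autonomous unpublished manuscript*

***Abstract*— Every set of sensors limits the *functional lifetime* of a network, because its data must leave the set and each member pays at least the cost of its cheapest hop out. We call the smallest such limit the *bottleneck bound*, and ask by what factor it can exceed the true lifetime. There are $n$ sensors and one collector, and positions, batteries and quantities of data are arbitrary. Sending a bit over distance $x$ costs $x^\alpha e^{\gamma x}$, with fixed $\alpha>1$ and $\gamma\ge0$. Reception is free, or costs no more than the shortest hop.**

**For networks on a line, the worst-case factor is $\Theta(\log\log n)$. The lower bound already holds for evenly spaced sensors, with the spacing taken small if $\gamma>0$. For networks in the plane, the factor is $\Theta(\log n)$. With free reception and $\alpha\ge2$, it lies between $(\frac14-o(1))\ln n$ and $(1+o(1))\ln n$.**

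**With free reception and irregular positions, both orders of growth persist when all batteries are equal.**

## I. Introduction

Suppose that battery-powered sensors must repeatedly deliver their data to a collector, relaying for one another and paying more for longer hops. The number of deliveries that can be completed before a battery is exhausted is the *functional lifetime* of Giridhar and Kumar [1]. It is the value of a linear program, which they solved in closed form for a regular linear array, under conditions on the batteries and data.

Their solution is elaborate, but its value has a simple explanation. With free reception and path loss exponent at least 2, the value is

$$\frac{\sum_i g_iE_i/f_i}{\sum_i g_ib_i},\qquad g_i=\prod_{j>i}\Big(1-\frac{f_1}{f_j}\Big),\tag{1}$$

where $E_i$ and $b_i$ are the battery and data of sensor $i$, and $f_i$ is its cost of reaching the collector. Since $f_1/f_j\le j^{-2}$, every weight $g_i$ lies in $[\frac12,1]$. Up to a factor of two, then, the lifetime is what the sensors can send straight to the collector, divided by the data they hold. The same ratio accounts for the logarithmic gain over nearest neighbor routing that [1] finds in a regular planar network.

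This ratio can be formed for any set $S$ of sensors, by charging each member for its cheapest hop out of $S$. The minimum over $S$ is an upper bound on lifetime, which we call the *bottleneck bound*. Its ratio to the lifetime is the *gap*. Two questions arise:

- Is a single bottleneck responsible for the lifetime of every network, as it is in these regular examples?
- If not, do the line and the plane behave differently?

The answers are no and yes. For the cost $x^\alpha e^{\gamma x}$ with $\alpha>1$ and free reception, we prove the following.

1) Every network of $n$ sensors on a line has gap $O(\frac{\alpha}{\alpha-1}\log\log n)$. On a line it suffices to examine intervals, so this gives an explicit estimate of the lifetime for all positions, batteries and data.

2) The gap on a line can be $(1-o(1))\ln\ln n$. This happens in the regular array of [1], with suitable batteries and a single source, and with small spacing if $\gamma>0$.

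3) In the plane the gap can be $(\frac{\alpha-1}{3\alpha-2}-o(1))\ln n$. No network has a gap above $(1+o(1))\ln n$, whatever its cost function.

4) Both lower bounds keep their order of growth for equal batteries and irregular positions.

The linear program and the cut condition are due to Chang and Tassiulas [2], [3], who observed that the condition is necessary but not sufficient when transmit power is adjustable. We know of no earlier estimate of how far from sufficient it can be. With a fixed transmit power, the problem is an ordinary maximum flow problem with node capacities [2], [4]. Lipiński [5] extended the exact solution of [1] to further cost functions and to perturbed positions, within the regime where all nodes spend equal energy.

An exact max-flow min-cut theorem holds for polymatroidal networks [6], which have been used to approximate wireless channels [7], [8]. The logarithmic gaps in [7] come from having many commodities. Here there is only one commodity, and the gap arises because a battery shared among hops of different lengths is not a polymatroidal constraint.

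Two of our tools have precedents. Rounding a dual solution by its level sets is standard (see [7]), and the general logarithmic upper bound is a short application of it. The doubly logarithmic bound compares an integral over scales with a maximum over scales, in the spirit of the Muckenhoupt–Wheeden comparison of fractional integrals and maximal functions [9]. No result from these papers is needed in the proofs.

Section II sets up the problem and its dual. Section III treats the line, and Section IV the plane. Section V draws the scaling consequences, and Section VI concludes. The inequalities that we need for the cost function are proved in the Appendix.

## II. Model, Assumptions and the Bottleneck Bound

Sensors $1,\dots,n$ and a collector $0$ occupy distinct points, at mutual distances $d(i,j)$. Sensor $i$ has energy $E_i\ge0$ and $b_i\ge0$ bits per round, and some $b_i$ is positive. Sending a bit over distance $x$ costs $f(x)$, where $f$ is positive and increasing. Bits are divisible and incompressible. Reception is free until Section V.

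The functional lifetime $T$ is the largest number for which there are flows $\lambda_{ij}\ge0$ with

$$\sum_{j\ge0}\lambda_{ij}f(d(i,j))\le E_i,\qquad \sum_{j\ge0}\lambda_{ij}-\sum_{j\ge1}\lambda_{ji}=Tb_i,\qquad 1\le i\le n.$$

For a set $S$ of sensors, let $S^c$ be the set of all other nodes, including the collector. Define

$$C(S)=\sum_{i\in S}\frac{E_i}{f(d(i,S^c))},\qquad b(S)=\sum_{i\in S}b_i,\qquad T_c=\min_{b(S)>0}\frac{C(S)}{b(S)}.$$

Here $T_c$ is the bottleneck bound, and the gap is $T_c/T$ when $T>0$. A *potential* is a pair of non-negative vectors $(y,w)$ with $y_0=0$, $\sum_ib_iy_i>0$, and

$$y_i-y_j\le w_if(d(i,j))\qquad(i\ge1,\ j\ge 0,\ j\ne i).\tag{2}$$

*Lemma 1:* The lifetime satisfies

$$T=\min_{(y,w)}\frac{\sum_iE_iw_i}{\sum_ib_iy_i}\le T_c,\tag{3}$$

where the minimum is over potentials. If the nodes lie on a line, $T_c$ is attained by a set of consecutive nodes.

**Proof.** The equality is linear programming duality. The dual variables $y_i$ may be taken non-negative, because replacing them by their positive parts preserves (2) and does not decrease the denominator. For the inequality, take $y_i=1$ and $w_i=1/f(d(i,S^c))$ on $S$, and zero elsewhere.

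On a line, split $S$ into maximal runs of consecutive nodes. If $i$ lies in the run $I$, then $d(i,S^c)=d(i,I^c)$. Hence both $C$ and $b$ add over runs, and some run has a ratio no larger than that of $S$. □

Lower bounds on the gap will come from exhibiting a potential. Upper bounds will come from turning an optimal potential into sets. We write $|\cdot|$ for Lebesgue measure on sets of reals.

*Lemma 2:* Let $(y,w)$ attain the minimum in (3), and let $\theta>0$. Let $S_t$, $t\ge0$, be sets of sensors that change finitely often and are eventually empty. Suppose that for each sensor $i$,

$$|\{t:i\in S_t\}|\ge\theta y_i,\qquad \int_{\{t:\,i\in S_t\}}\frac{dt}{f(d(i,S_t^c))}\le Kw_i.$$

Then $T_c\le (K/\theta)\,T$.

**Proof.** Integrating $T_c\,b(S_t)\le C(S_t)$ over $t$ gives $\theta T_c\sum_ib_iy_i\le K\sum_iE_iw_i$. □

The upper bound for the line needs some regularity of the cost. Let $\rho=f/f'$, which is roughly the distance over which the cost grows by a factor $e$.

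**Assumption A:** The function $f$ is twice continuously differentiable, $f'>0$, and $0\le\rho'\le1/\alpha$ for some $\alpha>1$.

Equivalently, $\ln f$ is concave and $f^{1/\alpha}$ is convex. For $f(x)=x^\alpha e^{\gamma x}$ we have $\rho'(x)=\alpha/(\alpha+\gamma x)^2$, so all the cost functions of [1] qualify. We write $H_k=1+\frac12+\dots+\frac1k$.

## III. The Gap of Linear Networks

### A. Upper Bound on the Gap

Throughout this subsection, Assumption A holds, and

$$N=\lceil\log_2 16n\rceil,\qquad a=\lceil\log_2 eN\rceil,\qquad m=\Big\lceil\frac{\alpha}{\alpha-1}\log_216N^8\Big\rceil,\qquad G=4a+2m+6.$$

Since $N\ge4$, we have

$$G\le\frac{\alpha}{\alpha-1}(20\log_2N+26)\le\frac{33\alpha}{\alpha-1}\log_2N.$$

*Theorem 1:* Under Assumption A, every network of $n$ sensors on a line satisfies

$$T\le T_c\le\frac{132\,\alpha}{\alpha-1}\,\log_2\lceil\log_216n\rceil\cdot T.$$

We will use the level sets $\{i:y_i>t\}$ of an optimal potential, discarding a run of sensors as soon as one of its members has been charged more than $G$ times its weight $w_i$. The difficulty is to show that little is discarded. The next lemma does this. In it, $l(t)$ is a boundary that moves to the right as $t$ grows.

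*Lemma 3:* Let $l:[0,Y)\to\mathbb R$ be non-decreasing. Suppose we are given at most $n$ triples $(x_i,t_i,w_i)$, with $0<t_i\le Y$ and $w_i>0$, such that

$$x_i>l(t)\quad\text{and}\quad \phi_i(t):=w_if(x_i-l(t))\ge t_i-t\qquad(0\le t<t_i).\tag{4}$$

Let $U_i(t)=\int_0^tdu/\phi_i(u)$. Then the set

$$B=\{t\ge0:\ t<t_i\text{ and }U_i(t)>G\text{ for some }i\}$$

has $|B|\le Y/4$.

**Proof.** Rescaling $t$ and the $w_i$, we may assume that $Y=1$. For each $k\ge0$ with $2^{-k}\le t_i$, put

$$\tau_i^k=2^{-k}(\lfloor2^kt_i\rfloor-1),\qquad\text{so that}\qquad 2^{-k}\le t_i-\tau_i^k<2^{1-k}.$$

For the least such $k$, which we call $k_0$, we have $\tau_i^{k_0}=0$. For $k>k_0$, the difference $\tau_i^k-\tau_i^{k-1}$ is $2^{-k}$ or $2^{1-k}$.

By (4), $\phi_i(\tau_i^k)\ge2^{-k}$. Call a scale $k$, with $k_0<k\le N$, *active* for $i$ if $\phi_i(\tau_i^k)\le N2^{-k}$. If $k<k'$ are both active, then

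$$\frac{2^{k'-k}}{N}\le\frac{\phi_i(\tau_i^k)}{\phi_i(\tau_i^{k'})}\le N2^{k'-k}.\tag{5}$$

Since $\phi_i$ is non-increasing, the interval $[\tau_i^{k-1},\tau_i^k]$ contributes at most $2$ to $U_i$. It contributes at most $2/N$ if $k$ is not active.

*Choosing four scales.* The intervals $(t_i-2^{1-N},t_i)$ have total length at most $1/8$. Let $t\in B$ lie outside all of them, and let $i$ witness that $t\in B$. Then $\tau_i^{k-1}\le t<\tau_i^k$ for some $k\le N$. If $i$ has $A$ active scales less than $k$, then $G<U_i(t)\le2A+4$, so $A>2a+m+1$. We can therefore choose active scales $k_1<k_2<k_3<k_4<k$ with

$$k_2-k_1\ge a,\qquad k_3-k_2\ge m,\qquad k_4-k_3\ge a.\tag{6}$$

Moreover,

$$t\in[\tau_i^{k_3},\ \tau_i^{k_3}+2^{1-k_3}).\tag{7}$$

Fix a quadruple satisfying (6), and a multiple $\tau$ of $2^{-k_2}$ in $[0,1)$. Let $Q$ be the set of $i$ for which all four scales are active and $\tau_i^{k_2}=\tau$. Suppose that $\tau_i^{k_3}$ takes $V\geq1$ distinct values on $Q$. We claim that

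$$V\le8eN^4\,2^{(k_3-k_2)/\alpha}.\tag{8}$$

Choose $Q'\subseteq Q$ with at least $V/2$ members whose values $\tau_i^{k_3}$ differ pairwise by at least $2^{1-k_3}$. The intervals $[\tau_i^{k_3},\tau_i^{k_4}]$, $i\in Q'$, are then disjoint. Let $j\in Q'$ index the last of them, and put $p_i=x_i-l(\tau)$. We prove (8) in three steps, using Lemma 4 of the Appendix.

*The lengths $\rho(p_i)$ are comparable.* The value $\tau$ determines $\lfloor2^{k_2}t_i\rfloor$, so all members of $Q$ have the same $\tau_i^{k_1}=:\tau'$. Let $\Gamma=l(\tau)-l(\tau')$. By (5) and (6), the ratios $f(p_i+\Gamma)/f(p_i)$ are all at least $e$, and lie within a factor $N^2$ of one another. Lemma 4(a) gives $\Gamma\ge\rho(p_j)$. Lemma 4(d) then gives

$$\rho(p_j)\le eN^2\rho(p_i)\qquad(i\in Q)\tag{9}$$

when $p_i\le p_j$. When $p_i>p_j$, (9) holds because $\rho$ is non-decreasing.

*Each member forces the boundary to move.* Put $q_i=x_i-l(\tau_i^{k_3})$ and $v_i=l(\tau_i^{k_4})-l(\tau_i^{k_3})$. By (5) and (6), $f(q_i)/f(q_i-v_i)\ge e$, so Lemma 4(c) gives $v_i\ge\rho(q_i)/2$. By (5) and Lemma 4(b),

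$$\rho(q_i)\ge\rho(p_i)\,(N2^{k_3-k_2})^{-1/\alpha}.$$

Together with (9), these give

$$v_i\ge\frac{\rho(p_j)}{2eN^3}\,2^{-(k_3-k_2)/\alpha}.\tag{10}$$

*The total movement is limited.* The disjoint intervals all lie in $[\tau,\tau_j^{k_4}]$. By the monotonicity of $l$, Lemma 4(a) and (5),

$$\sum_{i\in Q'}v_i\le l(\tau_j^{k_4})-l(\tau)\le\rho(p_j)\ln(N2^{k_4-k_2})\le2N\rho(p_j).$$

Comparing this with (10) proves (8).

There are $2^{k_2}$ choices of $\tau$. The intervals (7) belonging to one quadruple therefore cover a set of measure at most

$$2^{k_2}\cdot8eN^42^{(k_3-k_2)/\alpha}\cdot2^{1-k_3}\le16eN^42^{-(1-1/\alpha)m}\le e/N^4.$$

There are at most $N^4/24$ quadruples. Hence $|B|\le\frac18+\frac e{24}<\frac14$. □

**Proof of Theorem 1.** Let $x_i$ be the position of node $i$, and let $(y,w)$ be an optimal potential. By (2) with $j=0$, we have $w_i>0$ whenever $y_i>0$. Add two auxiliary nodes with $y=0$, one beyond each end of the network, so far away that every sensor is closer to the collector than to either. Then (2) also holds when $j$ is auxiliary.

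A *$t$-run* is a maximal set of consecutive nodes with $y>t$. For $0\le t<y_i$, let $l_i(t)$ and $r_i(t)$ be the positions of the two nodes that bound the $t$-run containing $i$. Set

$$U_i^-(t)=\int_0^t\frac{du}{w_if(x_i-l_i(u))},\qquad U_i^+(t)=\int_0^t\frac{du}{w_if(r_i(u)-x_i)}.$$

Let $S_t$ be the union of those $t$-runs in which every member $i$ has $U_i^-(t)\le G$ and $U_i^+(t)\le G$.

If $i\in S_t$, then its whole run lies in $S_t$, so

$$d(i,S_t^c)\ge\min\{x_i-l_i(t),\ r_i(t)-x_i\}.$$

The integral in Lemma 2 is therefore at most $2Gw_i$.

Next, fix a sensor $s$ with $Y=y_s>0$. For each $i$ in the $0$-run of $s$, let $t_i$ be the least value of $y$ among the nodes from $i$ to $s$ inclusive. Then $i$ lies in the $t$-run of $s$ exactly when $t<t_i$. For such $t$ we have $l_i(t)=l_s(t)$. The node at that position has $y\le t$, so (2) gives

$$w_if(x_i-l_s(t))\ge y_i-t\ge t_i-t.$$

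Thus Lemma 3 applies to the non-decreasing function $l_s$. After reflecting the line, it also applies to $r_s$. It follows that $s\in S_t$ for all $t\in[0,Y)$ outside a set of measure at most $Y/2$. Lemma 2, with $\theta=\frac12$ and $K=2G$, gives $T_c\le4GT$. □

### B. Attaining the Upper Bound

Let $f(x)=x^\alpha$ with $\alpha>1$, and place node $i$ at the point $i$. Only sensor $n$ has data, with $b_n=1$. We build a chain of sensors interrupted by many holes, and add boosters that can transmit across the holes. The bottleneck bound lets a booster spend its whole battery on each hole separately, whereas a flow must make it choose.

For a large integer $L$, set

$$H=H_L,\qquad D=L\lceil H\rceil,\qquad R=\lceil L^{1/(\alpha-1)}\rceil+1,\qquad c=\frac{L}{DH}.$$

*Blocks.* Define $W_0=R$ and, for $1\le h\le D$ and $1\le s\le L$,

$$\ell_h=2\alpha L(W_{h-1}+1),\qquad \Delta_{h,s}=\lceil\ell_hs^{1/\alpha}\rceil+W_{h-1},\qquad W_h=\Delta_{h,L}.$$

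The interval $[0,W_D]$ is the only $D$-block. An $h$-block with $h\ge1$ has length $W_h$ and contains $L$ children, which are $(h-1)$-blocks of length $W_{h-1}$. The left end of the $s$th child is at distance $\Delta_{h,s}$ from the right end of its parent. The $M=L^D$ blocks of order $0$ are the *holes*. We write $a_v$ for the left end of hole $v$.

On $[1,L]$, the derivative of $s^{1/\alpha}$ is at least $1/(\alpha L)$. Hence $\Delta_{h,s+1}-\Delta_{h,s}\ge2W_{h-1}$, so siblings are separated by at least their own length. It follows that any two $h$-blocks are separated by at least $W_h$. We also have

$$\Delta_{h,s}^\alpha\le\ell_h^\alpha\,s\Big(1+\frac1{2\alpha L}\Big)^\alpha\le e^{1/L}\ell_h^\alpha\,s.\tag{11}$$

Finally, $W_h+1\le3\alpha L^2(W_{h-1}+1)$. The construction thus fits in any array with

$$n\ge n_L:=(R+1)(3\alpha L^2)^D,\qquad\text{where}\quad\ln\ln n_L=(1+o(1))\ln L.$$

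*Batteries.* A hole $v$ has an address $(s_1,\dots,s_D)$, meaning that it lies in the $s_h$th child of its $h$-block. Put $u_v=c\sum_h1/s_h$. Sensors in the interior of a hole have no energy. Every other sensor has a *base* energy of $1$. In addition:

- the right end of each $h$-block with $h\ge1$ is a *booster*, with extra energy $c\,e^{1/L}\ell_h^\alpha$;
- the right end of each hole $v$ has extra energy $R^\alpha(1-u_v)^+$.

*The bottleneck bound is at least 1.* By Lemma 1, it suffices to consider $S=\{t+1,\dots,n\}$. If sensor $t+1$ has base energy, then $C(S)\ge1$. Otherwise $a_v\le t<a_v+R$ for some hole $v$, and $S$ contains the right ends of all the blocks that contain $v$. The right end of $v$ contributes at least $(1-u_v)^+$ to $C(S)$. The booster of order $h$ is within distance $\Delta_{h,s_h}$ of node $t$, so by (11) it contributes at least $c/s_h$. Hence $C(S)\ge(1-u_v)^++u_v\ge1$.

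*The lifetime is small.* Let $y_i$ be the number of holes with $a_v<i$, so that $y_0=0$ and $y_n=M$. Set

$$w_i=\max_{v:\,a_v<i}\frac{\nu(i,v)}{(i-a_v)^\alpha},\qquad\nu(i,v)=\#\{v':a_v\le a_{v'}<i\}.$$

If $y_i>y_j$, the leftmost hole with $j\le a_v<i$ has $\nu(i,v)=y_i-y_j$ and $i-a_v\le i-j$. So (2) holds. We bound $\sum_iE_iw_i$ in three parts.

First, $w_i\le\sum_{v:a_v<i}(i-a_v)^{-\alpha}$. If $i$ has base energy, every distance in this sum is at least $R$. The base energies therefore contribute at most

$$M\sum_{k\ge R}k^{-\alpha}\le\frac{M}{(\alpha-1)L}.$$

Second, let $i$ be a booster of order $h$. A hole in the $s$th child of its block has

$$\nu(i,v)\le sL^{h-1},\qquad i-a_v\ge\ell_hs^{1/\alpha}.$$

A hole in the $k$th $h$-block to the left of its own has

$$\nu(i,v)\le(k+1)L^h,\qquad i-a_v\ge2kW_h\ge(k+1)\ell_hL^{1/\alpha}.$$

Hence $w_i\le L^{h-1}/\ell_h^\alpha$. There are $L^{D-h}$ boosters of order $h$, so the boosters contribute at most $Dc\,e^{1/L}L^{D-1}=e^{1/L}M/H$ in all.

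Third, let $i$ be the right end of a hole. The $k$th hole to its left, counting its own as $k=0$, has $\nu(i,v)=k+1$ and $i-a_v\ge(k+1)R$. So $w_i\le R^{-\alpha}$, and these extra energies contribute at most $\sum_v(1-u_v)^+$. For a uniformly random hole, the $s_h$ are independent and uniform on $\{1,\dots,L\}$. Thus $u_v$ has mean $cDH/L=1$, and variance at most $2c^2D/L\le2/H^3$. The contribution is therefore at most $\sqrt2\,MH^{-3/2}$.

Dividing by $y_n=M$ and using (3),

$$T\le\frac1{(\alpha-1)L}+\frac{e^{1/L}}H+\frac{\sqrt2}{H^{3/2}}=\frac{1+o(1)}{\ln L}.$$

Given $n$, we take the largest $L$ with $n_L\le n$ and obtain the following result.

*Theorem 2:* Let $f(x)=x^\alpha$ with $\alpha>1$ fixed. On the regular linear array of $n$ sensors, with all the data at the last sensor, the batteries can be chosen so that the gap is at least $(1-o(1))\ln\ln n$.

## IV. The Gap of Planar Networks

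We begin with a bound that uses no geometry.

*Theorem 3:* For any cost function, every network with $n\ge3$ sensors satisfies

$$T_c\le\frac{\ln(1+n\ln n)}{1-1/\ln n}\,T=(1+o(1))\,T\ln n.$$

**Proof.** Take an optimal potential, and let $\varepsilon=1/(1+n\ln n)$. Let $S_t$ be empty if $t$ lies in one of the intervals $((1-\varepsilon)y_j,y_j)$, and let $S_t=\{i:y_i>t\}$ otherwise.

If $i\in S_t$, then $t\le(1-\varepsilon)y_i$, and $w_if(d(i,S_t^c))\ge y_i-t$ by (2). So the integral in Lemma 2 is at most $w_i\ln(1/\varepsilon)$.

Each excluded interval that meets $[0,y_i)$ has length at most $\varepsilon y_i/(1-\varepsilon)=y_i/(n\ln n)$. Lemma 2 therefore applies with $\theta=1-1/\ln n$. □

On a line, all the sensors of a run face the same two boundaries, which is what makes Lemma 3 applicable. In the plane a boundary is a curve, and different sensors can face different parts of it. We now use this to show that Theorem 3 has the right order.

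Let $f(x)=x^\alpha$ with $\alpha>1$. For a large integer $L$, set

$$\Lambda=\lceil\ln L\rceil,\qquad m=\lceil L/\Lambda\rceil,\qquad\delta=(L^\alpha\Lambda^3)^{-1/(\alpha-1)}.$$

For $0\le j\le L$, *wire* $j$ is the arc

$$\{(\Lambda(j+u),\,u^{1/\alpha}):0\le u\le L\},$$

and its *foot* is $P_j=(\Lambda j,0)$. For $\alpha=2$, the wires are translates of half a parabola. The function $\Phi(x,z)=x/\Lambda-z^\alpha$ equals $j$ on wire $j$, so the wires are disjoint.

On each wire, place nodes at $u=0,1,\dots,L$. The arc between two consecutive such nodes has length at most $\Lambda+1$. Use further nodes to divide it into $\lceil(\Lambda+1)/\delta\rceil$ pieces of equal length. The total number of nodes is

$$n_L=\Theta(L^2\Lambda/\delta)=L^{(3\alpha-2)/(\alpha-1)+o(1)}.$$

The collector is $P_0$, and the only data is one bit at $P_L$. Every sensor has base energy $H_m\delta^\alpha$. Each of $P_1,\dots,P_L$ has one extra unit of energy, and $P_L$ has a further $m$ units.

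*The bottleneck bound is at least $H_m$.* Let $P_L\in S$. If $S$ contains some but not all of the nodes of a wire, then some sensor of $S$ is within $\delta$ of $S^c$, and $C(S)\ge H_m$.

Otherwise $S$ is a union of wires that omits wire $0$. Let $j$ be the largest index of an omitted wire, and put $s=L-j\ge1$. For $j<i\le L$, wire $j$ has a node directly above $P_i$, at height $(i-j)^{1/\alpha}$. Hence

$$C(S)\ge H_s+m/s\ge H_m,\tag{12}$$

where for $s<m$ we used $H_m-H_s\le(m-s)/s$.

*The lifetime is at most $1+o(1)$.* Take $y=\Phi$. On the strip $0\le z\le L^{1/\alpha}$, this function has Lipschitz constant at most $\kappa=2\alpha L^{1-1/\alpha}$. Suppose that two nodes at distance $d$ have values differing by $s>0$. Since $s$ is an integer, $s\le s^\alpha\le\kappa^\alpha d^\alpha$. So $w_i=\kappa^\alpha$ satisfies (2) at every sensor.

At a foot $P_i$, a much smaller value suffices. Let $(x,z)$ be a node on wire $i-s$, with $s\ge1$, at distance $d$ from $P_i$. Then

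$$s=\frac{\Lambda i-x}{\Lambda}+z^\alpha\le\frac d\Lambda+d^\alpha.$$

Either $d^\alpha\ge s$, or $d\le s^{1/\alpha}\le s$. In both cases $d^\alpha\ge s(1-1/\Lambda)$. We may therefore take $w=\Lambda/(\Lambda-1)$ at the feet. By (3),

$$T\le\frac{L+m}{L}\cdot\frac{\Lambda}{\Lambda-1}+\frac{n_LH_m\delta^\alpha\kappa^\alpha}{L}.$$

The first term is $1+o(1)$. The second is $O(L^\alpha\Lambda^2\delta^{\alpha-1})=O(1/\Lambda)$.

The gap is thus at least $(1-o(1))H_m=(1-o(1))\ln L$. Other values of $n$ are reached by adding sensors with no energy and no data. These cannot relay, and they can be put into $S$ at no cost, so they change neither $T$ nor $T_c$. We have proved the following.

*Theorem 4:* Let $f(x)=x^\alpha$ with $\alpha>1$ fixed. There are planar networks of $n$ sensors, with a single source, whose gap is at least

$$\Big(\frac{\alpha-1}{3\alpha-2}-o(1)\Big)\ln n.$$

For $\alpha\ge2$, the coefficient is at least $\frac14$.

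## V. Scaling Implications

*Absorption.* Let $f(x)=x^\alpha e^{\gamma x}$, and shrink a network from Theorem 2 or 4 to diameter $\eta$. Apart from a common factor, each cost is multiplied by a number in $[1,e^{\gamma\eta}]$. The gap changes by a factor of at most $e^{\gamma\eta}$, which tends to 1 with $\eta$. Both lower bounds therefore hold for every $\gamma\ge0$, and Theorems 1–4 combine as follows.

*Corollary 1:* Fix $\alpha>1$ and $\gamma\ge0$, and let $f(x)=x^\alpha e^{\gamma x}$. The supremum of the gap over networks of $n$ sensors is $\Theta(\log\log n)$ on the line and $\Theta(\log n)$ in the plane.

*Reception.* Suppose that receiving a bit costs $f_R$, and that $f_R$ is at most the cost of the shortest hop, as the assumption in [1] guarantees. A sensor receives no more bits than it sends, so reception at most doubles its consumption. The lifetime then lies between $T/2$ and $T$, and Corollary 1 is unaffected.

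*Equal batteries.* The two constructions use very unequal batteries, but this is not the cause of the gap.

*Corollary 2:* Let $f$ be as in Corollary 1, with free reception. For infinitely many $n$, there are networks of $n$ sensors with equal batteries whose gap is at least $(1-o(1))\ln\ln n$ on the line, and $\Omega(\log n)$ in the plane.

**Proof.** By the shrinking argument, we may take $\gamma=0$. In either construction, choose units in which the base energy is $1$, and round all energies up to integers. This does not decrease $T_c$. In our bound on $T$, it at most doubles the contribution of the base energies, which was of lower order. The total energy is polynomial in the number of sensors, with degree depending only on $\alpha$.

Delete the sensors with no energy. Replace each remaining sensor $i$ by a cluster of $E_i$ unit sensors within distance $\varepsilon$ of it, staying on the line in the linear case. Give its data to one member of the cluster.

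A set that splits a cluster has $C(S)\ge(2\varepsilon)^{-\alpha}$. For a union of clusters, $C(S)$ tends as $\varepsilon\to0$ to its value on the corresponding original set, with the deleted sensors included. Also, the original potential, taken constant on clusters, satisfies (2) once $w$ is multiplied by a factor that tends to $1$. So both estimates survive for small $\varepsilon$. A polynomial increase in $n$ changes $\ln\ln n$ by $O(1)$, and $\ln n$ by a bounded factor. □

*The role of $\alpha>1$.* Theorem 1 fails at $\alpha=1$. Take $f(x)=x$ and the array with unit spacing and unit batteries. Give sensor $n$ one bit of data and $m=\lceil n/\ln n\rceil$ extra units of energy. As in (12), $T_c\ge H_m$, while the potential $y_i=i$, $w_i=1$ gives $T\le1+m/n$. The gap is $(1-o(1))\ln n$. This also shows that the leading constant in Theorem 3 is exact when the cost function is unrestricted.

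## VI. Conclusions and Future Work

The weights in formula (1) can be removed at the price of a factor of two. For general networks with path loss exponent above 1, replacing the optimal weights by a single set of sensors costs an unbounded factor. In the worst case this factor is of order $\log\log n$ on a line, and of order $\log n$ in the plane. The planar order is the largest that any cost function allows.

The leading constants remain open. For $\alpha\ge2$ they are known to within a factor of four in the plane, but only to within a large absolute factor on the line. Our examples also rely on very uneven batteries or very uneven spacing. It would be useful to find weak regularity conditions under which the gap is bounded by a constant.

## APPENDIX

*Lemma 4:* Under Assumption A, the following hold for $0<p\le q$.

(a) $\displaystyle\frac{q-p}{\rho(q)}\le\ln\frac{f(q)}{f(p)}\le\frac{q-p}{\rho(p)}$.

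(b) $\displaystyle\frac{\rho(q)}{\rho(p)}\le\Big(\frac{f(q)}{f(p)}\Big)^{1/\alpha}$.

(c) If $f(q)\ge e\,f(p)$, then $q-p\ge\rho(q)/2$.

(d) If $\Gamma\ge\rho(q)$, then $\displaystyle\frac{\rho(q)}{\rho(p)}\le e\cdot\frac{f(p+\Gamma)/f(p)}{f(q+\Gamma)/f(q)}$.

**Proof.** The derivative of $\ln f$ is $1/\rho$, which is non-increasing. This gives (a). Integrating $\rho'/\rho\le1/(\alpha\rho)$ gives (b).

For (c), part (a) gives $q-p\ge\rho(p)$, while $\rho'\le1$ gives $\rho(p)\ge\rho(q)-(q-p)$.

For (d), write

$$\ln\frac{f(p+\Gamma)/f(p)}{f(q+\Gamma)/f(q)}=\int_0^\Gamma\Big(\frac1{\rho(p+x)}-\frac1{\rho(q+x)}\Big)dx.$$

The integrand is non-negative, so restricting the integral to $[0,\rho(q)]$ can only decrease it. Using $\rho(p+x)\le\rho(p)+x$ and $\rho(q+x)\ge\rho(q)$, we find that the integral is at least $\ln(1+\rho(q)/\rho(p))-1$. □
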